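# MNL-Bandit with Knapsacks: the minimax cost of a small inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers assortments of at most $K$ out of $N$ products to $T$ customers, who choose according to an unknown multinomial logit (MNL) model. Every product starts with at least $B$ units. Aznag, Goyal and Perivier state that regret $\tilde O(\sqrt{NT})$ is attainable whatever the inventory and the assortment constraints. We show that this is impossible, and we determine the correct rate. If exactly $K$ products must be displayed, with $3\le K\le N/4$ and $T\ge NK^2$, the minimax regret is
$$\Theta\Big(\sqrt{NT}+T\min\big\{1,\sqrt{\log K/B}\big\}\Big).$$
No logarithmic factor is hidden. The lower bound holds against the optimal dynamic policy, so it measures a cost of learning. The upper bound holds against the stronger fluid benchmark and for every constraint family. Against the fluid benchmark, a fixed family admits $\sqrt T$ regret uniformly over inventories if and only if it is downward closed.

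## 1. Introduction

A product can matter to a seller even if it earns almost nothing. When a shelf or a web page must be full, a slow-moving item can fill a slot without drawing customers away from profitable ones. Such an item is usually stocked in small quantities. Its few sales are then the only evidence about when it will run out, and that date can affect which products should be displayed long before it.

We study this effect in the MNL-bandit with knapsacks, as formulated by Aznag, Goyal and Perivier (2021). Product $i\in[N]$ has revenue $r_i$, inventory $B_i=q_iT$ and unknown utility $v_i$. In each of $T$ periods, the seller offers an assortment $S$ from a known family $\mathcal S$. With $V(S)=\sum_{j\in S}v_j$, the purchase probabilities and the expected revenue are
$$\pi(i,S)=\frac{v_i\,\mathbf 1\{i\in S\}}{1+V(S)},\qquad R(S)=\sum_{i\in S}r_i\pi(i,S).$$

Theorem 1 of Aznag et al. asserts a regret of $\tilde O(N+\sqrt{NT})$. It asks for no lower bound on the utilities and only polylogarithmic inventories. It allows any family with a tractable fluid relaxation, explicitly including all totally unimodular families. The authors leave open whether their dependence on $\boldsymbol v$, $\boldsymbol q$ and $\boldsymbol r$ is tight. We ask what the best possible guarantee is at this level of generality.

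### 1.1 Our contributions

Let $\mathcal S^{=K}$ be the *full-shelf* family, in which the seller displays exactly $K$ products or nothing. Exact cardinality is a totally unimodular constraint. Our main lower bound (Theorem 1) says that every policy for this family has regret
$$\Omega\big(T\sqrt{\log K/B}\big)$$
against the best policy that knows $\boldsymbol v$. With four products, three slots and $B=T^\alpha$, $0<\alpha<1$, this is $\Omega(T^{1-\alpha/2})$. These instances satisfy the three assumptions of Aznag et al., so no algorithm meets the bound in their Theorem 1.

We then give an algorithm with regret $O(\sqrt{NT}+T\sqrt{\log(2K)/B})$ for every family (Theorem 3). For downward-closed families its regret is $O(\sqrt{NT})$, whatever the inventories. Every other family has a fluid regret of order at least $T/\sqrt B$ (Theorem 2).

| Family | Minimax regret | Previous lower bound | Stated by Aznag et al. |
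|---|---|---|---|
| At most $K$ products | $\Theta(\sqrt{NT})$ | $\Omega(\sqrt{NT})$ | $\tilde O(\sqrt{NT})$ |
| Exactly $K$ products, or the worst family with sizes at most $K$ | $\Theta\big(\sqrt{NT}+T\min\{1,\sqrt{\log K/B}\}\big)$ | $\Omega(\sqrt{NT})$ | $\tilde O(\sqrt{NT})$ |

*Table 1. Results for $3\le K\le N/4$ and $T\ge NK^2$. The rates hold for both benchmarks.*

The lower bound must overcome a natural defence: the seller could wait for a stock-out and then react. We prevent this with two nearly identical products. One is better *throughout the horizon* if some slow-moving item will run out just before the end, and the other is better if none will. The seller needs a constant fraction of the horizon to tell the two cases apart.

The algorithm holds no safety stock and allows products to run out. We show that they run out late, and we charge the loss to the assortments of one fixed fluid solution. Only $K$ products then have to be controlled at a time, which gives $\log K$ in place of $\log(NT)$.

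### 1.2 Related work

**Dynamic assortment optimization.** Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$ without inventories, assuming downward closure. We use their device of repeating an assortment until a no-purchase. Chen and Wang (2018) prove the $\Omega(\sqrt{NT})$ lower bound, and we know of no larger lower bound for the present model. Cheung and Simchi-Levi (2017) and Miao, Wang and Zhang (2021) treat large inventories under an upper bound on the assortment size. For a known model, Chen et al. (2024) obtain logarithmic regret with linear inventories and a non-degenerate relaxation, by re-solving a linear program in each epoch.

**Online resource allocation.** Kesselheim et al. (2014) obtain the ratio $1-O(\sqrt{\log d/B})$ for random-order packing programs with $d$ nonzero entries per column. This matches a lower bound of Agrawal, Wang and Ye (2014). We borrow from Kesselheim et al. the idea of scaling each column of a fixed optimal solution by its most violated constraint. In that setting a request is seen before the decision, and the benchmark is offline. Here consumption rates must be learned, and the benchmark in Theorem 1 is itself an online policy.

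**Budgeted bandits.** Badanidiyuru, Kleinberg and Slivkins (2018) prove a lower bound with a term $\mathrm{OPT}\sqrt{m/B}$ for $m$ arms whose consumption rates can be chosen freely. It does not transfer to our model, where the inventory term has no polynomial dependence on the number of products or assortments. Our optimistic program follows Agrawal and Devanur (2014) and Aznag et al. Letting confidence bounds fail by a controlled amount, to remove logarithms, goes back to Audibert and Bubeck (2009).

## 2. Dynamic assortment with a small inventory

### 2.1 Preliminaries

**The assortment model.** We assume $\boldsymbol v,\boldsymbol r\in[0,1]^N$ and $B_i\in\{1,\dots,T\}$. Everything except $\boldsymbol v$ is known. The seller may always offer nothing, so $\emptyset\in\mathcal S$, and may offer only products that are in stock. We write $K=\max_{S\in\mathcal S}|S|\ge1$ and $B=\min_iB_i$. In period $t$ the assortment is $S_t$ and the choice is $c_t\in S_t\cup\{0\}$, where $0$ is the no-purchase option. A family is *downward closed* if it contains all subsets of its members. An example is $\mathcal S^{\le K}=\{S:|S|\le K\}$.

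Logarithms are natural, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The letter $C$ denotes a universal constant that may change from line to line.

**Benchmarks.** The fluid relaxation is
$$r_{\sf opt}=\max\Big\{\sum_Sy(S)R(S):\ \sum_Sy(S)\pi(i,S)\le q_i\ \ \forall i,\quad \sum_Sy(S)\le1,\quad y\ge0\Big\}.$$
Fix a basic optimal solution $y^{\sf OPT}$, and let $q_i^{\sf OPT}=\sum_Sy^{\sf OPT}(S)\pi(i,S)$. Let $\mathrm{DP}$ be the largest expected revenue of a non-anticipative policy that knows $\boldsymbol v$. The expected assortment frequencies of such a policy are feasible in the relaxation, so $\mathrm{DP}\le Tr_{\sf opt}$.

**Objective.** For a policy with expected revenue $\mathrm{Rev}$, define
$$\mathrm{Regret}^{\sf DP}=\mathrm{DP}-\mathrm{Rev},\qquad \mathrm{Regret}^{\sf LP}=Tr_{\sf opt}-\mathrm{Rev}.$$
Aznag et al. use the second quantity, which is the larger one.

### 2.2 Lower bounds

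**Theorem 1.** *Let $3\le K<N$ and $24000\log K\le B\le T/(200\sqrt K)$. There are revenues and inventories, with smallest inventory $B$, such that every policy for $\mathcal S^{=K}$ satisfies*
$$\mathrm{Regret}^{\sf DP}\ \ge\ 10^{-6}\,T\sqrt{\frac{\log K}{B}}$$
*for some $\boldsymbol v\in[0,1]^N$.*

We have not optimized the constants. Against the fluid benchmark, any failure of downward closure produces the same dependence on $T$ and $B$.

**Theorem 2.** *Suppose $\mathcal S$ is not downward closed and $1\le B\le T/(4N^2)$. There is an instance with family $\mathcal S$ and smallest inventory $B$ on which every policy has $\mathrm{Regret}^{\sf LP}\ge T/(48N^2\sqrt B)$.*

### 2.3 Our algorithm

The algorithm works in epochs. In epoch $\ell$ it offers one assortment $S_\ell$ until a customer buys nothing or a product sells out. We call the epoch *complete* in the first case and *interrupted* in the second. At most $N$ epochs are interrupted.

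**Confidence bounds for $\boldsymbol v$.** Fix a product $i$, and keep only the periods with $i\in S_t$ and $c_t\in\{i,0\}$. Given the past, the choice in such a period is $i$ with probability $v_i/(1+v_i)$, whatever the assortment. These choices therefore form an i.i.d. sequence, which we extend by independent draws after the run ends.

Let $X_{i,n}$ count the sales before the $n$th no-purchase in this sequence, with $X_{i,0}=0$. Its increments are i.i.d. geometric with mean $v_i$. We never use independence between different products. For $b\ge1$ and $n\ge1$, set
$$v^{\sf UCB}_{i,n}(b)=\min\Big\{1,\frac{X_{i,n}+(bX_{i,n})^{1/3}+\sqrt b}{n}\Big\},\qquad v^{\sf LCB}_{i,n}(b)=\min\Big\{1,\frac{\big(X_{i,n}-(bX_{i,n})^{1/3}\big)^+}{n}\Big\}.$$
For $n=0$ the two bounds are $1$ and $0$.

**Optimistic assortments.** The algorithm has a parameter $\Lambda\ge1$. Put
$$b_0=\sqrt{T/N},\qquad b_i=\Lambda^{3/2}\sqrt{B_i}.$$
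At the start of epoch $\ell$, let $n_i$ be the number of complete epochs that have contained $i$, and define
$$\bar v_{i,\ell}=v^{\sf UCB}_{i,n_i}(b_0),\qquad \underline v_{i,\ell}=v^{\sf LCB}_{i,n_i}(b_0),\qquad w_{i,\ell}=v^{\sf LCB}_{i,n_i}(b_i).$$
Let $\mathcal S_\ell$ consist of the members of $\mathcal S$ whose products are all in stock. The algorithm solves
$$\begin{aligned}
(\mathrm P_\ell)\qquad \Phi_\ell=\max_{x\ge0}\ &\sum_{S\in\mathcal S_\ell}x_S\sum_{i\in S}r_i\bar v_{i,\ell}\\
\text{s.t. }&\sum_{S\in\mathcal S_\ell}x_S\Big(1+\sum_{i\in S}\underline v_{i,\ell}\Big)=T,\qquad w_{i,\ell}\sum_{S\ni i}x_S\le B_i\quad\forall i.
\end{aligned}$$
This program is feasible because $\emptyset\in\mathcal S_\ell$.

The variable $x_S$ counts epochs rather than customers. An epoch with assortment $S$ lasts $1+V(S)$ periods on average. Drawing once per epoch from per-customer weights, as the algorithm of Aznag et al. does, would therefore not reproduce those weights.

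> **Algorithm 1.** Set $\tau_0=0$. For $\ell=1,2,\dots$, while $\tau_{\ell-1}<1$:
> 1. Compute an optimal solution $x$ of $(\mathrm P_\ell)$, and set $\delta_\ell=1/\sum_Sx_S$.
> 2. Draw $S_\ell=S$ with probability $\delta_\ell x_S$, and offer it for one epoch.
> 3. Set $\tau_\ell=\tau_{\ell-1}+\delta_\ell$.
>
> Stop after period $T$. If the loop ends earlier, offer nothing in the remaining periods.

Our guarantee involves two inventory costs:
$$r_{\sf inv}=\sum_ir_i\frac{q_i^{\sf OPT}}{\sqrt{q_i}},\qquad \bar r_{\sf inv}=\sum_{S\ne\emptyset}\frac{y^{\sf OPT}(S)R(S)}{\sqrt{\min_{j\in S}q_j}}.$$
The first is the one introduced by Aznag et al.

**Theorem 3.** *Let $T\ge NK^2$.*

*(i) For every family, Algorithm 1 with $\Lambda=1+\log K$ satisfies*
$$\mathrm{Regret}^{\sf LP}\le C\big(\sqrt{NT}+\bar r_{\sf inv}\sqrt{\Lambda T}\big)\le C\big(\sqrt{NT}+Tr_{\sf opt}\sqrt{\Lambda/B}\big).$$

*(ii) For every downward-closed family, Algorithm 1 with $\Lambda=1$ satisfies*
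$$\mathrm{Regret}^{\sf LP}\le C\big(\sqrt{NT}+r_{\sf inv}\sqrt T\big)\le 2C\sqrt{NT}.$$

The last inequality holds because $r_{\sf inv}\le\sum_i(q_i^{\sf OPT})^{1/2}\le\sqrt N$.

### 2.4 On the cost of a small inventory

The *minimax regret* of a family at level $B$ is the supremum, over revenues and over inventories that are all at least $B$, of $\inf_{\text{policy}}\sup_{\boldsymbol v}\mathrm{Regret}$.

**Corollary 1.** *Let $3\le K\le N/4$, $T\ge NK^2$ and $1\le B\le T$. For either benchmark, the minimax regret of $\mathcal S^{\le K}$ is $\Theta(\sqrt{NT})$, and that of $\mathcal S^{=K}$ is*
$$\Theta\Big(\sqrt{NT}+T\min\big\{1,\sqrt{\log K/B}\big\}\Big).$$
*Up to a universal constant, no family with assortments of size at most $K$ is harder than $\mathcal S^{=K}$.*

*Proof.* The upper bounds follow from Theorem 3 and the trivial bound $T$.

Theorem 1 of Chen and Wang (2018) gives regret $\Omega(\min\{\sqrt{NT},T\})$ for $\mathcal S^{\le K}$ without inventories when $K\le N/4$. Their instances have unit revenues and utilities in $[1/K,3/(2K)]$, so the best assortment has exactly $K$ products. Taking all $B_i=T$ gives $\Omega(\sqrt{NT})$ for both families.

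Now let $B'=\max\{B,\lceil24000\log K\rceil\}$. The quantity $T\sqrt{\log K/B'}$ has the order of the second term. If $B'\le T/(200\sqrt K)$, Theorem 1 applies with $B'$. Otherwise this quantity is at most $\sqrt{200KT}$, and the first term already accounts for it. $\square$

The two inventory costs explain the result. In $r_{\sf inv}$, the revenue of a product is exposed only to its own stock. In $\bar r_{\sf inv}$, it is exposed to the smallest stock in the assortment. The lemma in Section 3.3 of Aznag et al. lowers the consumption of each product by its own factor while leaving the others unaffected. This is possible for downward-closed families, but not in general.

Each of three conditions restores the rate $\sqrt T$ for fixed $N$:

- The family is downward closed.
- The inventories are linear in $T$.
- The utilities are at least a constant $v_{\min}>0$.

For the third, note that $y^{\sf OPT}(S)\le(K+1)q_j/v_{\min}$ for $j\in S$, and that $y^{\sf OPT}$ has at most $N+1$ nonzero entries. Hence $\bar r_{\sf inv}\le\sqrt{(N+1)(K+1)/v_{\min}}$. Theorem 1 shows that the three conditions cannot all be dropped.

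Theorems 2 and 3 classify families for the fluid benchmark only. A family with a single nonempty assortment requires no learning, so the classification against $\mathrm{DP}$ must be different. We leave it open.

### 2.5 Time complexity of Algorithm 1

The algorithm solves at most $T$ programs, each with $N+1$ constraints. Separation for the dual of $(\mathrm P_\ell)$ amounts to maximizing an additive set function over $\mathcal S_\ell$. This is a sorting problem for $\mathcal S^{=K}$ and a linear program for any totally unimodular family. In these cases the ellipsoid method returns a solution with at most $N+1$ nonzero entries in polynomial time.

## 3. Regret analysis: lower bounds

The proof of Theorem 1 has three steps. We first bound the revenue of any policy by a dual value, minus a penalty for each period with the wrong display. We then show that an informed seller nearly attains the dual value. Finally, we show that an uninformed seller pays the penalty in a constant fraction of the periods. The proof of Theorem 2 is in Appendix B.

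### 3.1 The hard instances

Set
$$J=\lceil\sqrt{K-2}\,\rceil,\qquad \eta=\sqrt{\frac{60\log(1+J)}{B}},\qquad p=\frac{(1-\eta)B}{T},\qquad \gamma=\frac{5p}{2(1-Jp)}.$$
We have $J\le K-2$, $J\le2\sqrt K$ and $1+J\ge\sqrt K$. The hypotheses of Theorem 1 then give
$$\eta\le\tfrac1{20},\qquad Jp\le\tfrac1{100},\qquad 2.5p\le\gamma\le2.53p,\qquad \frac{\gamma}{5/2+J\gamma}=p.\tag{1}$$

Let $F=\{4,\dots,K+1\}$ be a set of $K-2$ *fillers*, and let $G\subseteq F$ consist of $J$ *scarce* fillers. The base instance $\boldsymbol v^0$ is as follows.

| Product | Utility | $r_iv_i$ | Inventory |
|---|---|---|---|
| $1$ | $1$ | $1$ | $T$ |
| $2$ | $1/2+\eta$ | $3\eta/8$ | $T$ |
| $3$, and every $i>K+1$ | $1/2$ | $0$ | $T$ |
| $i\in G$ | $\gamma$ | $0$ | $B$ |
| $i\in F\setminus G$ | $0$ | $0$ | $T$ |

For $g\in G$, the instance $\boldsymbol v^g$ differs only in that $g$ has utility $(1+4\eta)\gamma$. Three kinds of assortment matter:
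$$A=\{1,3\}\cup F,\qquad A'=\{1,2\}\cup F,\qquad A_g=\{1,2,3\}\cup(F\setminus\{g\}).$$
Under $\boldsymbol v^0$ the fillers should last, and the seller should offer $A$. Under $\boldsymbol v^g$, filler $g$ should run out shortly before the end, and the seller should offer $A'$ followed by $A_g$. So product 2 should be displayed either never or always.

### 3.2 Decomposing the expected reward

Let $\theta_0$ be the revenue of $A$ under $\boldsymbol v^0$, and $\theta_1$ that of $A_g$. By (1),
$$\theta_0=\frac1{5/2+J\gamma}\ge\frac38+\frac1{50},\qquad 0.32\le\theta_1=\frac{1+3\eta/8}{3+\eta+(J-1)\gamma}\le0.34<\frac38-\frac1{50}.$$
Define $\lambda$ by $(\theta_1+\lambda)(1+4\eta)\gamma=\theta_1/2$. Then $0\le\lambda\le1/(10p)$.

**Lemma 1.** *Every $S\in\mathcal S^{=K}$ satisfies*
$$\begin{aligned}
R(S)&\le\theta_0-\tfrac{\eta}{200}\mathbf 1\{2\in S\}&&\text{under }\boldsymbol v^0,\\
R(S)&\le\theta_1+\lambda\pi(g,S)-\tfrac{\eta}{200}\mathbf 1\{2\notin S\}&&\text{under }\boldsymbol v^g.
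\end{aligned}$$
*The first inequality is tight at $A$, and the second at $A'$ and $A_g$.*

*Proof.* If $S=\emptyset$ or $V(S)>3$, then $R(S)\le0.26$ and both inequalities hold. So assume $|S|=K$ and $1+V(S)\le4$.

Under $\boldsymbol v^0$, give product $i$ the score $s_i=(r_i-\theta_0)v_i$. Then
$$R(S)-\theta_0=\frac{\sum_{i\in S}s_i-\theta_0}{1+V(S)}.$$
The $K-1$ highest scores belong to $\{1\}\cup F$. Product 2 has score $-\theta_0/2-(\theta_0-3/8)\eta$, and all other products have score $-\theta_0/2$. Thus $A$ has the largest total score among $K$-sets, and this total is $\theta_0$ because $R(A)=\theta_0$. A $K$-set containing product 2 has total score at most $\theta_0-\eta/50$. This proves the first inequality.

Under $\boldsymbol v^g$, use the scores $s_i=(r_i-\theta_1-\lambda\mathbf 1\{i=g\})v_i$. Then
$$R(S)-\theta_1-\lambda\pi(g,S)=\frac{\sum_{i\in S}s_i-\theta_1}{1+V(S)}.$$
The $K-2$ highest scores belong to $\{1\}\cup(F\setminus\{g\})$. Next comes $s_2=-\theta_1/2+(3/8-\theta_1)\eta$. All other products, including $g$, have score $-\theta_1/2$. Thus $A'$ and $A_g$ both have the largest total score, which is $\theta_1$ because $R(A_g)=\theta_1$. A $K$-set without product 2 has total score at most $\theta_1-\eta/50$. $\square$

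Let $U_0=\theta_0T$ and $U_g=\theta_1T+\lambda B$. No policy sells more than $B$ units of $g$. Summing Lemma 1 over the periods therefore gives, for every policy,
$$\mathrm{Rev}_0\le U_0-\frac\eta{200}\mathbb E_0\,\#\{t:2\in S_t\},\qquad \mathrm{Rev}_g\le U_g-\frac\eta{200}\mathbb E_g\,\#\{t:2\notin S_t\}.\tag{2}$$
Subscripts indicate the instance. The next lemma, proved in Appendix B, lets us replace the dual values by $\mathrm{DP}$.

**Lemma 2.** *For each $j\in\{0\}\cup G$,*
$$U_j-\mathrm{DP}_j\le\frac{JT}{\eta B}e^{-\eta^2B/3}\le3\cdot10^{-8}\,\eta T.$$

### 3.3 The stock-out cannot be predicted early

Let $t_0=\lfloor B/(960\gamma)\rfloor$. By (1) and $T\ge200B\ge4.8\cdot10^6$, we have $T/3000\le t_0\le T$. Fix a policy. Let $\mathbb P_j$ be the law of its history through period $t_0$ under $\boldsymbol v^j$, and put $\bar{\mathbb P}=J^{-1}\sum_{g\in G}\mathbb P_g$. We use the standard second-moment method for mixtures (Ingster and Suslina 2003).

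**Lemma 3.** *The total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}$ is at most $1/2$.*

*Proof.* Write $\pi_{g,t}$ for $\pi(g,S_t)$ under $\boldsymbol v^0$. The likelihood ratio of $\mathbb P_g$ to $\mathbb P_0$ is
$$\mathcal L_g=\prod_{t\le t_0}\rho_{g,t},\qquad \rho_{g,t}=\frac{1+4\eta\mathbf 1\{c_t=g\}}{1+4\eta\pi_{g,t}}.$$
Condition on the past and on $S_t$. For $g\ne h$,
$$\mathbb E_0[\rho_{g,t}\rho_{h,t}\mid\cdot\,]=\frac{1+4\eta\pi_{g,t}+4\eta\pi_{h,t}}{(1+4\eta\pi_{g,t})(1+4\eta\pi_{h,t})}\le1,$$
while
$$\mathbb E_0[\rho_{g,t}^2\mid\cdot\,]=1+\frac{16\eta^2\pi_{g,t}(1-\pi_{g,t})}{(1+4\eta\pi_{g,t})^2}\le1+16\eta^2\gamma.$$
Hence $\mathbb E_0[\mathcal L_g\mathcal L_h]\le1$ and $\mathbb E_0[\mathcal L_g^2]\le e^{\eta^2B/60}=1+J$. The average $\bar{\mathcal L}=J^{-1}\sum_g\mathcal L_g$ thus has mean $1$ and second moment at most $2$. The total variation distance is $\frac12\mathbb E_0|\bar{\mathcal L}-1|\le\frac12$. $\square$

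*Proof of Theorem 1.* Let $Y=\#\{t\le t_0:2\in S_t\}$. By Lemma 3,
$$\mathbb E_0[Y]+\bar{\mathbb E}[t_0-Y]\ge t_0/2.$$
Combining this with (2) and Lemma 2 yields
$$\mathrm{Regret}^{\sf DP}_0+\frac1J\sum_{g\in G}\mathrm{Regret}^{\sf DP}_g\ \ge\ \frac{\eta t_0}{400}-6\cdot10^{-8}\eta T\ \ge\ 6\cdot10^{-7}\eta T.$$
So one of the instances has regret at least $3\cdot10^{-7}\eta T$. The theorem follows from $\eta\ge\sqrt{30\log K/B}$. $\square$

## 4. Regret analysis: upper bound

The hypothesis $T\ge NK^2$ says that $b_0\ge K$. Also, $Nb_0=T/b_0=\sqrt{NT}$. Since the regret never exceeds $T=b_0\sqrt{NT}$, we may assume that $b_0$ is larger than any fixed universal constant.

We analyze the *extended run*, which respects the inventories but ignores the deadline $T$. It ends with the first epoch $L$ such that $\tau_L\ge1$. The first constraint of $(\mathrm P_\ell)$ gives $1/T\le\delta_\ell\le(K+1)/T$, so
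$$L\le T,\qquad \tau_L\le1+(K+1)/T\le2.$$
Sums over $\ell$ run from $1$ to $L$. We write $\mathcal F_{\ell-1}$ for the history before $S_\ell$ is drawn.

### 4.1 Confidence bounds for $\boldsymbol v$

Fix a product and drop its index from $v$, $X_n$ and the confidence bounds. Let $\Delta(b)$ be the smallest $z\in[0,1]$ such that
$$(1-z)\,v_n^{\sf LCB}(b)\le v\quad\text{and}\quad v_n^{\sf UCB}(b)\ge(1-z)\,v\qquad\text{for all }n.$$
It measures the largest relative failure of the bounds. Their excess width is
$$\epsilon_n(b)=\big(v_n^{\sf UCB}(b)-v\big)^++\big(v-v_n^{\sf LCB}(b)\big)^+\in[0,1].$$
The next three lemmas are proved in Appendix A.

**Lemma 4.** *For all $b\ge1$ and $k\ge1$, we have $\|\Delta(b)\|_k\le Ck^2/b$.*

**Lemma 5.** *For every $b\ge1$ and every random integer $\nu\ge0$, which may depend on $(X_n)$ in any way,*
$$\mathbb E\sum_{0\le n<\nu}\epsilon_n(b)\le C\Big(b+\frac{v\,\mathbb E\nu}{b}+\sqrt b\,\log(e+\mathbb E\nu)\Big).$$

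**Lemma 6.** *Suppose $v_i>0$. Let $n_i^*=\max\{n:X_{i,n}<B_i\}$ and*
$$H_i=\Big(B_i-\sum_{n=0}^{n_i^*}v^{\sf LCB}_{i,n}(b_i)\Big)^+.$$
*Then $\|H_i\|_\Lambda\le C\sqrt{\Lambda B_i}$.*

### 4.2 Bounding the stock-out times

**Proposition 1.** *For each product $i$ there is a random variable $\zeta_i\ge0$ with $\|\zeta_i\|_\Lambda\le C\sqrt{\Lambda/B_i}$ such that, if $i$ sells out in epoch $\ell$, then $\tau_\ell\ge1-\zeta_i$.*

*Proof.* If $v_i=0$, take $\zeta_i=0$. Otherwise, let $Q_\ell=\sum_{j\le\ell}w_{i,j}\mathbf 1\{i\in S_j\}$ be the consumption that the algorithm has budgeted for product $i$.

When $i$ sells out, its counter $n_i$ equals $n_i^*$. Each of the values $0,\dots,n_i^*$ has by then been in force at the start of an epoch containing $i$. So if $i$ sells out in epoch $\ell$, then $Q_\ell\ge B_i-H_i$.

The increments of $Q_\ell$ lie in $[0,1]$. By the constraints of $(\mathrm P_\ell)$, their conditional means are at most $\delta_\ell B_i$. Hence $\exp(\xi Q_\ell-(\xi+\xi^2)\tau_\ell B_i)$ is a supermartingale for $0\le\xi\le1$. Let $M=\max_{\ell\le L}(Q_\ell-\tau_\ell B_i)^+$. The maximal inequality with $\xi=x/(4B_i)$, together with $\tau_L\le2$, gives
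$$\mathbb P(M\ge x)\le e^{-x^2/(8B_i)}\qquad(0<x\le B_i).$$
Thus $\|\min\{M,B_i\}\|_\Lambda\le C\sqrt{\Lambda B_i}$. By Lemma 6, the variable $\zeta_i=(H_i+\min\{M,B_i\})/B_i$ has both required properties. $\square$

### 4.3 Decomposing the expected reward

Call $\Pi=\mathbb E\sum_\ell\delta_\ell\Phi_\ell$ the *planned revenue*. Theorem 3 follows by combining the next two lemmas.

**Lemma 7.** *In case (i) of Theorem 3, $\Pi\ge Tr_{\sf opt}-C\sqrt{NT}-C\bar r_{\sf inv}\sqrt{\Lambda T}$. In case (ii), $\Pi\ge Tr_{\sf opt}-C\sqrt{NT}-Cr_{\sf inv}\sqrt T$.*

*Proof.* In units of epochs, the fluid solution is $x_S^*=Ty^{\sf OPT}(S)/(1+V(S))$. It satisfies
$$\sum_Sx_S^*(1+V(S))\le T,\qquad v_i\sum_{S\ni i}x^*_S\le B_i.$$
Write $\Delta_i=\Delta_i(b_0)$ and $\Delta_i'=\Delta_i(b_i)$. Lemma 4 gives $\|\Delta_i\|_2\le C/b_0$ and $\|\Delta_i'\|_\Lambda\le C\sqrt{\Lambda/B_i}$. Define
$$D_S=\min\Big\{1,\ \sum_{i\in S}\big(2\pi(i,S)\Delta_i+\mathbf 1\{\Delta_i>1/2\}\big)\Big\}.$$
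By Markov's inequality, $\mathbb ED_S\le C/b_0+CK/b_0^2\le C/b_0$. If $D_S<1$, then $\underline v_{i,\ell}\le(1+2\Delta_i)v_i$ for all $i\in S$. Therefore, in every epoch,
$$(1-D_S)\Big(1+\sum_{i\in S}\underline v_{i,\ell}\Big)\le1+V(S),\qquad (1-\Delta_i')\,w_{i,\ell}\le v_i.\tag{3}$$

*Case (i).* Give each nonempty $S\in\mathcal S_\ell$ the mass $x_S^*(1-D_S)(1-\max_{j\in S}\Delta'_j)$, and fill the first constraint with $x_\emptyset$. By (3), this is feasible in $(\mathrm P_\ell)$. Since $\bar v_{i,\ell}\ge(1-\Delta_i)v_i$, we get
$$\Phi_\ell\ge T\sum_Sy^{\sf OPT}(S)\sum_{i\in S}r_i\pi(i,S)\Big[1-\Delta_i-D_S-\max_{j\in S}\Delta_j'-\mathbf 1\{S\notin\mathcal S_\ell\}\Big].\tag{4}$$

For $u\in[0,1)$, let $\ell(u)$ be the epoch with $\tau_{\ell-1}\le u<\tau_\ell$. Then $\sum_\ell\delta_\ell\Phi_\ell\ge\int_0^1\Phi_{\ell(u)}\,du$. By Proposition 1, product $j$ can be out of stock at the start of epoch $\ell(u)$ only if $u\ge1-\zeta_j$. So the indicator in (4) integrates to at most $\max_{j\in S}\zeta_j$. Moreover,
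$$\mathbb E\Big[\max_{j\in S}\Delta_j'+\max_{j\in S}\zeta_j\Big]\le K^{1/\Lambda}\Big(\max_{j\in S}\|\Delta_j'\|_\Lambda+\max_{j\in S}\|\zeta_j\|_\Lambda\Big)\le C\sqrt{\frac{\Lambda}{\min_{j\in S}B_j}},$$
because $K^{1/\Lambda}\le e$. Integrating (4) and taking expectations proves the claim, as $T/b_0=\sqrt{NT}$.

*Case (ii).* Spread the mass $x^*_S(1-D_S)$ over the subsets of $S$, keeping each in-stock product $i$ independently with probability $1-\Delta_i'$. These subsets belong to $\mathcal S_\ell$. By (3), the result is feasible after adjusting $x_\emptyset$. The bracket in (4) becomes
$$1-\Delta_i-D_S-\Delta_i'-\mathbf 1\{i\text{ is out of stock}\}.$$
After integration, the last two terms cost at most $\mathbb E[\Delta_i'+\zeta_i]\le C/\sqrt{B_i}$. Their total cost is at most $CT\sum_ir_iq_i^{\sf OPT}/\sqrt{B_i}=Cr_{\sf inv}\sqrt T$. $\square$

**Lemma 8.** *The expected revenue of Algorithm 1 is at least $\Pi-C\sqrt{NT}$.*

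*Proof.* **Estimation error.** Let
$$W_\ell=\sum_{i\in S_\ell}\big[(\bar v_{i,\ell}-v_i)^++(v_i-\underline v_{i,\ell})^+\big],\qquad W=\mathbb E\sum_\ell W_\ell,\qquad Z=\mathbb E\sum_\ell(1+V(S_\ell)).$$
The first constraint of $(\mathrm P_\ell)$ implies
$$\mathbb E[1+V(S_\ell)\mid\mathcal F_{\ell-1}]\le\delta_\ell T+\mathbb E[W_\ell\mid\mathcal F_{\ell-1}],\tag{5}$$
so $Z\le2T+W$.

Let $\nu_i$ be the final number of complete epochs containing $i$. Then $\sum_i\nu_i\le KT$ and $\sum_iv_i\mathbb E\nu_i\le Z$. Interrupted epochs contribute at most $NK$ to $W$. Lemma 5, the concavity of the logarithm and $K\le b_0$ give
$$W\le NK+C\Big(Nb_0+\frac Z{b_0}+N\sqrt{b_0}\,\log(e+Kb_0^2)\Big)\le C\Big(Nb_0+\frac{2T+W}{b_0}\Big).$$
Since $W$ is finite and $b_0$ is large, it follows that $W\le C\sqrt{NT}$ and $Z\le CT$.

**Revenue of the extended run.** An epoch continued until a no-purchase earns $\sum_{i\in S_\ell}r_iv_i\le K$ in expectation. By memorylessness, an interruption forfeits this same expected amount. There are at most $N$ interruptions, and $\mathbb E[\sum_{i\in S_\ell}r_i\bar v_{i,\ell}\mid\mathcal F_{\ell-1}]=\delta_\ell\Phi_\ell$. The extended run therefore earns at least $\Pi-W-NK\ge\Pi-C\sqrt{NT}$ in expectation.

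**The deadline.** Let $\Gamma_\ell$ be the length of epoch $\ell$. Given $S_\ell$ and the past, it is dominated by a geometric variable with mean $1+V(S_\ell)\le K+1$. The martingale $\sum_\ell(\Gamma_\ell-\mathbb E[\Gamma_\ell\mid\mathcal F_{\ell-1}])$ thus has second moment at most $2(K+1)Z$. By (5) and $\tau_LT\le T+K+1$,
$$\mathbb E\Big(\sum_\ell\Gamma_\ell-T\Big)^+\le K+1+W+\sqrt{2(K+1)Z}\le C\sqrt{NT}.$$
Each period after $T$ earns at most $1$, so restoring the deadline costs at most $C\sqrt{NT}$. $\square$

## References

- Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019). MNL-Bandit: a dynamic learning approach to assortment selection. *Operations Research* 67(5). arXiv:1706.03880.
- Agrawal S, Devanur NR (2014). Bandits with concave rewards and convex knapsacks. *EC*. arXiv:1402.5758.
- Agrawal S, Wang Z, Ye Y (2014). A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).
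- Audibert JY, Bubeck S (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Aznag A, Goyal V, Perivier N (2021). MNL-Bandit with Knapsacks: a near-optimal algorithm. arXiv:2106.01135.
- Badanidiyuru A, Kleinberg R, Slivkins A (2018). Bandits with knapsacks. *Journal of the ACM* 65(3). arXiv:1305.2545.
- Chen X, Liu M, Wang Y, Zhou Y (2024). A re-solving heuristic for dynamic assortment optimization with knapsack constraints. arXiv:2407.05564.
- Chen X, Wang Y (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5). arXiv:1709.06109.
- Cheung WC, Simchi-Levi D (2017). Assortment optimization under unknown multinomial logit choice models. arXiv:1704.00108.
- Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kesselheim T, Radke K, Tönnis A, Vöcking B (2014). Primal beats dual on online packing LPs in the random-order model. *STOC*. arXiv:1311.2578.
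- Miao S, Wang Y, Zhang J (2021). A general framework for resource constrained revenue management with demand learning and large action space. Working paper.

## Appendix A. Concentration inequalities

A geometric variable with mean $v\le1$ has moment generating function $1/(1-v(e^\xi-1))$. We have $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and $e^\xi-1\le\xi+\xi^2$ for $|\xi|\le1$. These give
$$\mathbb E\,e^{\xi(X_n-nv)}\le e^{3nv\xi^2}\qquad(|\xi|\le1/6).\tag{6}$$
Doob's inequality with $\xi=\pm x/(6a)$ then gives
$$\mathbb P\big(\exists n:\ nv\le a,\ |X_n-nv|\ge x\big)\le2e^{-x^2/(12a)}\qquad(0<x\le a).\tag{7}$$

**Proof of Lemma 4.** If $v=0$, then $\Delta(b)=0$. Otherwise fix $z\in(0,1)$ and suppose that $\Delta(b)>z$. One of the two defining inequalities then fails at some $n\ge1$. Write $X=X_n$, $s=nv$ and $\bar s=\max\{s,\sqrt b\}$. We claim that
$$|X-s|\ge\max\big\{z\bar s,\ \tfrac12(b\bar s)^{1/3}\big\}.\tag{8}$$

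Suppose first that $(1-z)(X-(bX)^{1/3})>s$. Then $X>\bar s$ and $X-s>zs+(b\bar s)^{1/3}$. This gives (8), since $(b\bar s)^{1/3}=\bar s$ when $s\le\sqrt b$.

Suppose next that $X+(bX)^{1/3}+\sqrt b<(1-z)s$. Then $\bar s=s$ and $s-X>zs+(bX)^{1/3}$. If $X\ge s/8$, this gives (8). If $X<s/8$, we also have $s-X>7s/8\ge\frac12(bs)^{1/3}$, and (8) follows again.

Let $a$ be the smallest number of the form $2^j\sqrt b$, $j\ge0$, that is at least $\bar s$. By (8),
$$|X-s|\ge\tfrac13\max\{za,(ba)^{1/3}\},$$
and the right side is at most $a$. A union bound over $a$ in (7) yields
$$\mathbb P(\Delta(b)>z)\le\sum_a2\exp\Big(-\frac{\max\{z^2a,\ b^{2/3}a^{-1/3}\}}{108}\Big).$$
At $a_*=\sqrt b\,z^{-3/2}$, both terms in the maximum equal $\sqrt{bz}$. So the maximum is at least $2^{|\log_2(a/a_*)|/3}\sqrt{bz}$. For $bz\ge1$, the sum is at most
$$4\sum_{j\ge0}\exp\big(-2^{j/3}\sqrt{bz}/108\big)\le Ce^{-\sqrt{bz}/108}.$$
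The same bound on the probability is trivial for $bz<1$ and for $z\ge1$. Thus $\sqrt{b\Delta(b)}$ has a universal exponential tail, and its $L^{2k}$ norm is at most $Ck$. $\square$

**Proof of Lemma 5.** We have $\epsilon_0(b)=1\le b$. For $n\ge1$, let $d_n=|X_n-nv|$. Since $(bX_n)^{1/3}\le(bnv)^{1/3}+\sqrt b+d_n$, we have
$$n\,\epsilon_n(b)\le4d_n+2(bnv)^{1/3}+3\sqrt b.$$
We divide by $n$ and sum each term over $1\le n<\nu$.

The third term contributes at most $C\sqrt b\log(e+\mathbb E\nu)$ in expectation, by Jensen's inequality. For the second, the inequality of arithmetic and geometric means gives
$$\sum_{1\le n<\nu}\frac{(bnv)^{1/3}}n\le3(bv\nu)^{1/3}\le2b+\frac{v\nu}b.$$
The first term vanishes if $v=0$. Otherwise,
$$\sum_{1\le n<\nu}\frac{d_n}n\le\frac{v\nu}b+\sum_{n\ge1}\frac{(d_n-nv/b)^+}{n},$$
and the last series does not involve $\nu$. Its terms with $nv\le b^2$ have total expectation at most $2\sqrt2\,b$, because $\mathbb Ed_n\le\sqrt{2nv}$. For the other terms, apply $x^+\le e^{\xi x}/\xi$ and (6) with $\xi=1/(6b)$ to get
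$$\mathbb E(d_n-nv/b)^+\le12b\,e^{-nv/(12b^2)}.$$
In this range $1/n\le v/b^2$, so these terms have total expectation at most $144b$. $\square$

**Proof of Lemma 6.** We drop the index $i$ except on $B_i$ and $b_i$. Let $m=\lceil B_i/v\rceil$, so that $B_i\le mv\le2B_i$. Keeping only the terms with $1\le n\le\min\{n^*,m\}$ gives
$$H\le(B_i-vn^*)^++\sum_{n=1}^m\big(v-v_n^{\sf LCB}(b_i)\big)^+.$$

If $B_i-v(n^*+1)\ge x>0$, then $n=n^*+1$ satisfies $nv\le B_i$ and $X_n-nv\ge x$. By (7), this has probability at most $2e^{-x^2/(12B_i)}$. As $v\le1$, the first term has $L^\Lambda$ norm at most $C\sqrt{\Lambda B_i}$.

The function $x\mapsto(x-(b_ix)^{1/3})^+$ is nondecreasing. Evaluating it at $\min\{X_n,nv\}$ shows that
$$n\big(v-v_n^{\sf LCB}(b_i)\big)^+\le(b_inv)^{1/3}+(nv-X_n)^+.$$
After division by $n$, the deterministic terms sum to at most $3(2b_iB_i)^{1/3}\le4\sqrt{\Lambda B_i}$. The variable $(nv-X_n)^+$ never exceeds $nv$, so (7) controls its whole tail and gives $\|(nv-X_n)^+\|_\Lambda\le C\sqrt{\Lambda nv}$. By Minkowski's inequality, these terms contribute at most $C\sum_{n\le m}\sqrt{\Lambda v/n}\le C\sqrt{\Lambda B_i}$. $\square$

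## Appendix B. Proofs of the structural results

**Proof of Lemma 2.** Consider a product whose conditional purchase probability is at most $p$ in every period, and let $t^*$ be the time of its $B$th sale. Exponential Markov gives $\mathbb P(t^*\le t)\le e^{\eta pt}(1+\eta)^{-B}$. Hence
$$\mathbb E(T-t^*)^+\le\sum_{t<T}e^{\eta pt}(1+\eta)^{-B}\le\frac{e^{\eta(1-\eta)B}(1+\eta)^{-B}}{\eta p}\le\frac{e^{-\eta^2B/2}}{\eta p}.\tag{9}$$

Under $\boldsymbol v^0$, offer $A$ until a scarce filler sells out, and then offer nothing. By (1), each scarce filler is bought with probability $p$. Since $\theta_0\le1/2$, inequality (9) shows that this policy earns at least $U_0-Je^{-\eta^2B/2}/(2\eta p)$.

Under $\boldsymbol v^g$, offer $A'$ until $g$ sells out, and then offer $A_g$. Ignore the stock of the other scarce fillers for the moment. By the equalities in Lemma 1, the expected revenue is
$$U_g-\lambda\,\mathbb E(B-X)^+,\qquad X\sim\mathrm{Bin}\big(T,\pi(g,A')\big).$$
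By (1),
$$\mathbb EX=\frac{T(1+4\eta)\gamma}{5/2+J\gamma+\eta+4\eta\gamma}\ge\frac{(1-\eta)(1+4\eta)}{1+\eta/2}B\ge(1+\eta)B.$$
Therefore
$$\mathbb E(B-X)^+\le\frac{\mathbb Ee^{\eta(B-X)}}\eta\le\frac{\exp\big(\eta B-(1+\eta)(1-e^{-\eta})B\big)}\eta\le\frac{e^{-\eta^2B/3}}\eta.$$

Now make the policy feasible by stopping when another scarce filler sells out. Each of these $J-1$ products is bought with probability at most $p$ under both $A'$ and $A_g$, and both assortments have revenue at most $1/2$. By (9), stopping costs at most $(J-1)e^{-\eta^2B/2}/(2\eta p)$.

Since $\lambda\le1/(10p)$, the total loss in every instance is at most
$$\frac{J}{2\eta p}e^{-\eta^2B/3}\le\frac{JT}{\eta B}e^{-\eta^2B/3}=\eta T\,\frac{J(1+J)^{-20}}{60\log(1+J)}.$$
The last fraction is largest at $J=1$, where it is below $3\cdot10^{-8}$. $\square$

**Proof of Theorem 2.** There are $A\in\mathcal S$ and $g\in A$ with $A\setminus\{g\}\notin\mathcal S$. Let $m=|A|-1$. Since $\emptyset\in\mathcal S$, we have $m\ge1$.

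Give every product other than $g$ utility $1$ and inventory $T$. Give revenue $1$ to the products in $A\setminus\{g\}$, and revenue $0$ to all others. Give $g$ inventory $B$ and utility $(m+1)B/(T-B)\le1$. Then $\pi(g,A)=B/T$, so
$$r_{\sf opt}\ge R(A)=\frac m{m+1}\Big(1-\frac BT\Big).$$

Any other $S\in\mathcal S$ misses a product of $A\setminus\{g\}$ or contains a product outside $A$. Hence
$$R(S)\le\max\Big\{\frac{m-1}m,\frac m{m+2}\Big\}\le\frac m{m+1}-\frac1{N(N+1)}\le R(A)-\frac1{4N^2}.$$
It remains to bound the number $T_A$ of periods in which a policy offers $A$.

Generate the sales of $g$ in these periods from one sequence of $T$ independent Bernoulli$(B/T)$ variables, and let $X$ be its sum. These sales total at most $\min\{B,X\}$, so Wald's identity gives $(B/T)\,\mathbb ET_A\le\mathbb E\min\{B,X\}$. Thus
$$T-\mathbb ET_A\ge\frac TB\,\mathbb E(B-X)^+=\frac T{2B}\,\mathbb E|X-B|.$$
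The variance of $X$ is at least $B/2$, and its fourth central moment is at most $4B^2$. Hölder's inequality gives $\mathbb E|X-B|\ge(B/2)^{3/2}/(2B)\ge\sqrt B/6$. The regret is therefore at least $(T-\mathbb ET_A)/(4N^2)\ge T/(48N^2\sqrt B)$. $\square$
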